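\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\width}{width}

\title{A Strongly Polynomial Algorithm for Markov\\ and Semi-Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Options and natural gradients are both meant to keep long horizons from slowing down policy optimization. We show that, when the model is known, the dependence on the horizon can be removed altogether. We give a deterministic algorithm that finds an exactly optimal policy of any finite discounted Markov decision process, or semi-Markov decision process over options. Its number of arithmetic operations is polynomial in the number of state-action pairs alone, whatever the discount, the rewards and the transition probabilities. The existence of such a \textit{strongly polynomial} algorithm is a long-standing open problem. The proof answers three questions: {\bf 1)} how to compute the orders of magnitude of occupancies from a hierarchy of clusters in the transition graph, {\bf 2)} how to use this hierarchy to predict a natural gradient trajectory so that the prediction needs only polynomially many revisions, and {\bf 3)} how to jump directly to a point where a revision is needed. The trajectory itself can have exponentially many plateaus. We also obtain strongly polynomial algorithms for Blackwell optimality, for the multichain average reward problem, and for the tabular option-critic objective.
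\end{abstract}

\section{Introduction}
Long horizons make sequential decision problems hard to solve. A vehicle that is controlled a thousand times per second must reach the same destination as one controlled once per second, but the effect of each decision is a thousand times fainter. The \textit{options} framework (Sutton, Precup, and Singh 1999) responds by grouping decisions into temporally extended actions, and the \textit{option-critic} architecture (Bacon, Harb, and Precup 2017) trains these on the return. The \textit{natural gradient} (Amari 1998; Kakade 2001) responds by rescaling faint signals. Tiwari and Thomas (2019) combined the two in the natural option critic, and showed in experiments that it leaves plateaus sooner than the option-critic does.

Behind this line of work is a basic question: must the cost of finding an optimal policy grow with the horizon at all? The question has been open even for a known, tabular \textit{Markov decision process} (MDP) with discount $\gamma$. Guarantees for natural policy gradient grow polynomially in $1/(1-\gamma)$ (Agarwal et al.\ 2021; Nanda and Chen 2026). So do the polynomial bounds for policy iteration (Ye 2011), which can take exponentially many steps when the horizon is unrestricted (Fearnley 2010), even on deterministic MDPs (Zhong and Ye 2026). Interior point methods reduce the dependence to $\log(1/(1-\gamma))$ (Ye 2005), and faster high-precision and exact methods continue to be found (van den Brand et al.\ 2021; Graur, Sidford, and Tu 2026).

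A polynomial bound that depends on none of the numbers in the input is called \textit{strongly polynomial}. Littman, Dean, and Kaelbling (1995) already noted that no such bound was known for MDPs. The problem is a prominent special case of Smale's ninth problem (Smale 1998). It has been solved for deterministic MDPs (Madani, Thorup, and Zwick 2010; Post and Ye 2015) and, more generally, for linear programs with two nonzero entries per column (Dadush et al.\ 2024). These results do not cover actions with several possible successor states. For general MDPs the best bounds in terms of the size alone were, to our knowledge, the subexponential bounds of randomized pivoting (Kalai 1992; Matou\v{s}ek, Sharir, and Welzl 1996).

In this paper we give a strongly polynomial algorithm for all finite discounted MDPs (Theorem \ref{thm:main}). It tracks a natural gradient trajectory, but it visits only polynomially many points of it. The key fact is that the orders of magnitude of feasible occupancies are determined by a hierarchy of strongly connected clusters of states, and that this hierarchy can be computed with one round of bottleneck path computations per state (Theorem \ref{thm:balanced}). The hierarchy predicts the trajectory arbitrarily far ahead, and we show that the prediction needs only quadratically many revisions. Our results concern computation with a known model. All proofs are in the appendix.

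\section{Preliminaries and Notation}
A \textit{decision process} has $n$ states and $m\ge 2$ state-action pairs, which we call \textit{pairs}. Pair $i$ is available in state $s(i)$, and every state has at least one pair. Pair $i$ has a reward $r_i\in\mathbb R$ and discounted transition weights $P_{it}\ge0$ to the states $t$. We assume that its \textit{leak}
\[\ell_i=1-\sum_t P_{it}\]
is positive, and we write $\ell=\min_i\ell_i$. The leak can be read as the probability that the process stops. In an MDP with discount $\gamma<1$, the weight $P_{it}$ is $\gamma$ times a transition probability and $\ell_i=1-\gamma$. The optimal value function $v^*$ is the unique solution of $v_s=\max_{i:s(i)=s}(r_i+\sum_tP_{it}v_t)$. A policy is \textit{optimal} if it attains $v^*$ in every state.

Inequalities, products and quotients of vectors are entrywise, and $\one$ is the all-ones vector. Positive vectors $a,b$ are \textit{within a factor} $\rho$ if $b/\rho\le a\le\rho b$. An algorithm is \textit{strongly polynomial} if it uses $\mathrm{poly}(m)$ additions, subtractions, multiplications, divisions and comparisons, and if on rational input its numbers have bit length polynomial in that of the input.

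\subsection{Options Framework}
An option consists of an initiation set, an intra-option policy and a termination function. A fixed finite set of options defines a semi-Markov decision process (Sutton, Precup, and Singh 1999). In it, a pair is a state together with an option, $r_i$ is the expected discounted reward until termination, and $P_{it}=\mathbb E[\gamma^{\tau}1\{S_\tau=t\}]$, where $\tau\ge1$ is the duration of the option. This is a decision process in our sense. Its leaks may differ from one another by arbitrary factors.

\subsection{Linear Programming Framework}
The facts in this subsection are standard (Puterman 1994). Let $B$ be the $m\times n$ matrix with entries $B_{it}=1\{s(i)=t\}-P_{it}$. It has rank $n$. The set of \textit{occupancies} is
\[\cX=\{x\ge0: B^Tx=\one\}.\]
Its elements are the expected visit counts of stationary policies, started with one unit of mass in each state. Every $x\in\cX$ satisfies
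\begin{equation}\label{eq:occ}
x_i\le n/\ell\quad\text{for all pairs }i,\qquad \sum_{i:s(i)=t}x_i\ge1\quad\text{for all states }t .
\end{equation}
A \textit{slack} is a nonnegative vector of the form $z=Bv-r$. The optimal slack $z^*=Bv^*-r$ is the negative of the optimal advantage function. A policy that uses only pairs with $z^*_i=0$ is optimal. We fix an optimal occupancy $x^*$, so that $x^*z^*=0$. The \textit{loss} of an occupancy $x$ is $r^Tx^*-r^Tx=x^Tz^*$. For occupancies $x,x'$ and slacks $z,z'$ we have $(x-x')^T(z-z')=0$, that is,
\begin{equation}\label{eq:orth}
x^Tz'+x'^Tz=x^Tz+x'^Tz'.
\end{equation}

\subsection{Natural Gradient Trajectory}
Positive occupancies and positive slacks exist. Hence, for each \textit{level} $g>0$, there are a unique occupancy $x(g)$ and a unique slack $z(g)$ with
\[x_i(g)z_i(g)=g\quad\text{for all }i.\]
This curve is the central path of the linear program (Wright 1997). It is also a natural gradient trajectory (Bayer and Lagarias 1989; M\"uller and Mont\'ufar 2024). To see this, let $\theta$ be smooth coordinates on the policies of full support, and put $\tau=1/g$. The vector $\tau r+\one/x$ stays in the range of $B$. Differentiating in $\tau$ and multiplying by $(\partial x/\partial\theta)^T$ gives
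\[\frac{d\theta}{d\tau}=G_\theta^{-1}\frac{\partial (r^Tx)}{\partial\theta},\qquad G_\theta=\sum_i\frac{\partial\ln x_i}{\partial\theta}\Big(\frac{\partial\ln x_i}{\partial\theta}\Big)^T .\]
This metric differs from the Fisher information matrices over paths used by Tiwari and Thomas (2019). Like the metric of Morimura et al.\ (2008), it measures changes in occupancy, but it weights all pairs equally.

The trajectory keeps each occupancy about as large as the level allows. Following the \textit{max central path} of Allamigeon et al.\ (2022), let
\[M_i(g)=\max\{x_i:x\in\cX,\ x^Tz^*\le g\}.\]
We call pair $i$ \textit{active} at level $g$ if $z^*_iM_i(g)\ge g/(2m)$, and we write $I(g)$ for the set of active pairs. The algorithm never computes $M$ or $I$.

\begin{lemma}\label{lem:path}
For all $0<g\le g'$:
\begin{enumerate}
\item[(a)] $M(g')\le(g'/g)M(g)$ and $I(g')\subseteq I(g)$;
\item[(b)] $x(g)/m\le M(g)\le 2m\,x(g)$;
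\item[(c)] $z^*\le m\,z(g)$, and $z_i(g)\le4m^2z^*_i$ for $i\in I(g)$.
\end{enumerate}
\end{lemma}

\section{Balanced Flows Over The Transition Graph}
In this section we estimate how large each occupancy can be when upper bounds are imposed on all of them. We add a \textit{ground} vertex $0$ with a single \textit{restart} pair, also numbered $0$. The \textit{transition graph} has the states and the ground as its vertices. Each edge $e$ belongs to a pair $i(e)$, has tail $s(i(e))$, and has a weight $p_e>0$.
\begin{itemize}
\item A pair $i\ne0$ has an edge of weight $P_{it}$ to each state $t\ne s(i)$ with $P_{it}>0$. It also has an edge of weight $\ell_i$ to the ground.
\item The restart pair has an edge of weight $1$ to every state.
\end{itemize}
This graph is strongly connected and has at most $N=(m+1)n$ edges. Put $\Lambda=N^n$.

A vector $y=(y_0,\dots,y_m)\ge0$ sends the \textit{flow} $y_{i(e)}p_e$ along edge $e$. We call $y$ a \textit{circulation} if inflow equals outflow at each vertex. This is equivalent to $B^T(y_1,\dots,y_m)^T=y_0\one$, so occupancies are the circulations with $y_0=1$.

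A \textit{return path} of an edge is a directed path from its head to its tail. The width of a path is the smallest flow on it. Let $\width_y(e)$ be the largest width of a return path of $e$. We call $y$ \textit{balanced} if $y_{i(e)}p_e\le\width_y(e)$ for every edge $e$. The edges whose flow exceeds any given threshold then form disjoint strongly connected clusters, and these clusters merge as the threshold falls. Such edge weights are the max-balanced weights of Schneider and Schneider (1991), and the nested clusters correspond to the hierarchy of cycles of Freidlin and Wentzell (1984). Here the flows on all edges of a pair are tied together, and a state may have many pairs.

To balance a vector, we lower each pair until its edges can be returned:
\[T(y)_i=\min\Big\{y_i,\ \min_{e:\,i(e)=i}\frac{\width_y(e)}{p_e}\Big\}.\]
One application of $T$ is an all-pairs bottleneck path computation, which takes $O(mn+n^3)$ operations. Lowering one pair can narrow the return paths of others, so it is not evident that the iteration ever stops. Theorem \ref{thm:balanced} shows that it stops after $n$ rounds.

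\begin{thm}[Balanced Flows]\label{thm:balanced}
Let $u\in\mathbb R^{m+1}$ be positive and let $X=T^n(u)$. Then:
\begin{enumerate}
\item[(a)] $X$ is positive, and it is the greatest balanced vector that is at most $u$;
\item[(b)] every circulation $y\le u$ satisfies $y\le\Lambda X$;
\item[(c)] some circulation $y$ satisfies $X/\Lambda\le y\le X$.
\end{enumerate}
\end{thm}

The factor $\Lambda$ is exponentially large. What matters is that it has only $O(n\log m)$ bits and does not depend on $P$.

\section{Predicting And Testing The Natural Gradient Trajectory}
We fix the following constants, each of which has $O(n\log m)$ bits. Let $\kappa=32m$. Let $R$ be the least power of two that is at least $\kappa^6\Lambda$, and let $R'$ be the least power of two that is at least $2\kappa R$. Put
\[Q=m2^{n+1}R',\qquad \eta=1/(16mR'^2).\]
A positive vector $X$ is \textit{$\rho$-accurate} at level $g$ if $(X_1,\dots,X_m)$ is within a factor $\rho$ of $x(g)$. An \textit{estimate} at level $g$ is a vector within a factor $\kappa$ of $z(g)$.

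\subsection{Prediction From A Set Of Suspects}
The algorithm keeps a set $J$ of \textit{suspects}. These are pairs that it currently believes to be suboptimal, each with a guess $\sigma_j>0$ for $z^*_j$. For a level $g$ it forms the bounds
\[u_0(g)=1,\qquad u_j(g)=g/\sigma_j\ \ (j\in J),\qquad u_j(g)=n/\ell\ \ (j\notin J,\ j\neq0),\]
and the \textit{prediction} $X(g)=T^n(u(g))$. The prediction is continuous in $g$. As long as no guess is too low, it can fail in only two ways: an active pair is not a suspect, or a guess is too high.

\begin{lemma}\label{lem:predict}
If $I(g)\subseteq J$ and $z^*_j/\kappa^2\le\sigma_j\le\kappa^6z_j(g)$ for all $j\in J$, then $X(g)$ is $R$-accurate at level $g$.
\end{lemma}

\subsection{Testing With A Small Linear Program}
We test a prediction by using it to rescale the problem and then rounding the result. Reducing to linear programs with short coefficients is an idea of Tardos (1986).

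A \textit{basis} is a set $\cB$ of $n$ pairs whose rows $B_\cB$ are linearly independent. Let $\cN$ be the other $m-n$ pairs, and put $C=B_\cN B_\cB^{-1}$, $d=B_\cB^{-T}\one$ and $c=Cr_\cB-r_\cN$. The equations that define occupancies and slacks become
\[x_\cB=d-C^Tx_\cN,\qquad z_\cN=c+Cz_\cB .\]
Given a positive vector $X$ and a level $g$, rescale to $\hat x_i=x_i/X_i$ and $\hat z_i=X_iz_i/g$. With $w=(\hat z_\cB,\hat x_\cN)$ and $w'=(\hat x_\cB,\hat z_\cN)$, the equations read $w'=q+Aw$, where
\begin{equation}\label{eq:data}
A=\begin{pmatrix}0&-\hat C^T\\ \hat C&0\end{pmatrix},\qquad \hat C_{ij}=\frac{X_iC_{ij}}{X_j},\qquad q=\Big(\frac{d}{X_\cB},\ \frac{X_\cN\, c}{g}\Big).
\end{equation}
We call $(A,q)$ the \textit{data} of $X$, $g$ and $\cB$. Note that $w_iw'_i=x_iz_i/g$. Since $A$ is skew-symmetric, $q^Tw=x^Tz/g$.

The procedure $\textsc{Round}(g)$ has three steps.
\begin{enumerate}
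\item Compute $X=X(g)$.
\item Run Gaussian elimination on $\mathrm{diag}(X_1,\dots,X_m)B$, pivoting in each column on a remaining entry of largest absolute value. Let $\cB$ be the set of pivot rows.
\item Report \textit{overflow} if some $|q_i|>Q$. Otherwise use binary search to round each entry of $(A,q)$ to a multiple of $\eta$ within distance $\eta$. Call the result $(\tilde A,\tilde q)$.
\end{enumerate}
Step 2 factors the scaled matrix as $LU$, where the entries of $L$ lie in $[-1,1]$ and $L_\cB$ is unit lower triangular. Since $\hat C=L_\cN L_\cB^{-1}$, back substitution gives $|A_{ij}|\le2^n$. The rounded entries therefore have $O(n\log m)$ bits.

For $\rho\in\{R,R'\}$, let $\mathrm{LP}(\rho)$ be the following linear system in $w,\tilde w\in\mathbb R^m$:
\begin{gather*}
\tilde w=\tilde q+\tilde Aw,\qquad \tilde q^Tw\le m+1,\qquad \frac1{2\rho}\le w_i,\tilde w_i\le2\rho\quad\text{for all }i,\\
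2^kw_i+2^{-k}\tilde w_i\ge\tfrac32\quad\text{for all }i\text{ and all integers }|k|\le\log_2(2\rho).
\end{gather*}
Its bit length is $\mathrm{poly}(m)$. So in $\mathrm{poly}(m)$ bit operations we can find a rational solution or decide that none exists (Khachiyan 1979). From a solution we read off $\tilde z=(w_\cB,\tilde w_\cN)$.

\begin{lemma}\label{lem:test}
Let $(\tilde A,\tilde q)$ be entrywise within $\eta$ of the data of $X$, $g$ and any basis, and let $\rho\in\{R,R'\}$.
\begin{enumerate}
\item[(a)] If $X$ is $\rho$-accurate at level $g$, then $\mathrm{LP}(\rho)$ is feasible.
\item[(b)] If $\mathrm{LP}(\rho)$ is feasible, then $X$ is $2\kappa\rho$-accurate at level $g$, and every solution gives an estimate $(g\tilde z_i/X_i)_i$ at level $g$.
\end{enumerate}
\end{lemma}

We say that level $g$ \textit{passes} if $\textsc{Round}(g)$ does not overflow and $\mathrm{LP}(R)$ is feasible. Otherwise it \textit{fails}.

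\section{Plateau-Skipping Algorithm}
The procedure $\textsc{Round}$ never adds or subtracts numbers that depend on $g$. We can therefore run it with $g$ as a symbol, by the parametric search of Megiddo (1979). This gives the procedure $\textsc{Jump}$, which is specified in the proof of the next lemma.

\begin{lemma}\label{lem:jump}
Suppose that $X(g_0)$ is $R$-accurate at level $g_0$. After testing $O(mn^3\log m)$ levels, $\textsc{Jump}(J,\sigma,g_0)$ returns one of the following:
\begin{enumerate}
\item[(i)] an optimal deterministic policy;
\item[(ii)] a level $g\in(0,g_0)$ at which $X(g)$ is not $R$-accurate, together with an estimate $\sigma'$ at level $g$.
\end{enumerate}
\end{lemma}

Algorithm \ref{alg:main} alternates between jumping and revising the suspects. If the new estimate refutes some guesses, it clears those suspects. Otherwise, by Lemma \ref{lem:predict}, a new pair has become active. The algorithm does not know which one, so it suspects all pairs again.

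\begin{algorithm}[h]
\caption{Plateau-Skipping Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE $g_0\leftarrow1+6mn\|r\|_\infty/\ell^2$, \ $J\leftarrow\emptyset$, \ $\sigma\leftarrow\one$
\LOOP
  \STATE Call $\textsc{Jump}(J,\sigma,g_0)$. If it returns a policy, output that policy and stop.
  \STATE Let $(g,\sigma')$ be its result, and let $F\leftarrow\{j\in J:\sigma_j>\kappa^5\sigma'_j\}$
  \IF{$F\ne\emptyset$}
    \STATE $J\leftarrow J\setminus F$ \hfill (\textit{clear})
  \ELSE
    \STATE $g_0\leftarrow g$, \ $\sigma\leftarrow\sigma'$, \ $J\leftarrow\{1,\dots,m\}$ \hfill (\textit{reset})
  \ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}[Strongly Polynomial Policy Optimization]\label{thm:main}
On every decision process, Algorithm \ref{alg:main} outputs an optimal deterministic policy after at most $(m+1)^2$ jumps. It solves $O(m^3n^3\log m)$ linear systems of inequalities with $O(n\log m)$-bit coefficients. It is deterministic and strongly polynomial.
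\end{thm}

Since the bound does not involve the discount, we can let the discount tend to one. A policy is \textit{Blackwell optimal} if it is optimal for all $\gamma<1$ sufficiently close to $1$. Such a policy also maximizes the long-run average reward from every state (Puterman 1994, Chapter 10).

\begin{cor}\label{cor:blackwell}
A Blackwell optimal policy of any finite MDP can be computed in strongly polynomial time. In particular, so can a policy of maximum average reward, with no assumption on the chain structure.
\end{cor}

We can also optimize the options themselves. Fix a finite set of options. Let each have an initiation set and a nonempty set of permitted actions in every state, and suppose that the initiation sets cover the states. Let each termination incur a fixed deliberation cost (Harb et al.\ 2018).

\begin{cor}\label{cor:options}
Tabular intra-option policies, terminations and a policy over options that jointly maximize the expected discounted return can be computed in strongly polynomial time.
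\end{cor}

\section{A Trajectory With Exponentially Many Plateaus}
Tiwari and Thomas (2019) illustrate the natural gradient on a two-state MDP with one plateau. With more states, the trajectory $x(g)$ can have far more plateaus than an efficient algorithm could visit.

\begin{thm}[Exponentially Many Plateaus]\label{thm:plateaus}
For every integer $k\ge1$ there is a continuous function $\beta$ on $[-2^k,2^k]$, whose slope alternates between $0$ and $1$ on $2^k$ consecutive intervals of length $2$, with the following property. For every $K\ge2$, some decision process with $O(k)$ pairs has a pair $i$ such that $x_i(K^{-\lambda})$ is within a factor $2^{O(k)}$ of $K^{2^k-\beta(\lambda)}$ for all $|\lambda|\le2^k$.
\end{thm}

The factor $2^{O(k)}$ does not depend on $K$. Up to this factor, the occupancy alternately stays constant and falls by $K^2$. The construction adapts to MDPs the doubling idea that Allamigeon et al.\ (2018) used for general linear programs. The methods of Vavasis and Ye (1996) and Allamigeon et al.\ (2022) cross one nearly straight piece of the central path at a time, and Dadush et al.\ (2024) obtain their result by bounding the number of pieces. Theorem \ref{thm:plateaus} is the reason that our jumps are designed to cross many pieces at once.

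\section{Discussion}
We have shown that an optimal policy can be computed in a polynomial number of operations that does not depend on the horizon. The natural gradient trajectory supplies a curve that ends at the optimum and whose points can be verified one at a time. The hierarchy of clusters predicts that curve far ahead. The structure of MDPs enters mainly through Theorem \ref{thm:balanced}: the orders of magnitude of occupancies can be computed without subtraction. We know of no counterpart for general linear programs, so Smale's problem is not settled here.

The polynomial in Theorem \ref{thm:main} has high degree, and we make no claim about practical speed. The algorithm needs the model, and it gives no convergence guarantee for the incremental natural option critic. It would be useful to know whether the clusters of a balanced flow can be estimated from experience, and whether they make good options when the model is unknown.

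\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \textit{JMLR} 22.

Allamigeon, X.; Benchimol, P.; Gaubert, S.; and Joswig, M. 2018. Log-barrier interior point methods are not strongly polynomial. \textit{SIAM J. Appl. Algebra Geom.} 2.

Allamigeon, X.; Dadush, D.; Loho, G.; Natura, B.; and V\'egh, L. 2022. Interior point methods are not worse than simplex. In \textit{FOCS}.

Amari, S. 1998. Natural gradient works efficiently in learning. \textit{Neural Computation} 10.

Bacon, P.-L.; Harb, J.; and Precup, D. 2017. The option-critic architecture. In \textit{AAAI}.

Bayer, D., and Lagarias, J. 1989. The nonlinear geometry of linear programming I, II. \textit{Trans. AMS} 314.

Dadush, D.; Koh, Z. K.; Natura, B.; Olver, N.; and V\'egh, L. 2024. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In \textit{STOC}.

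Edmonds, J. 1967. Systems of distinct representatives and linear algebra. \textit{J. Res. Nat. Bur. Standards} 71B.

Fearnley, J. 2010. Exponential lower bounds for policy iteration. In \textit{ICALP}.

Freidlin, M., and Wentzell, A. 1984. \textit{Random Perturbations of Dynamical Systems}. Springer.

Graur, A.; Sidford, A.; and Tu, T.-W. 2026. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.

Harb, J.; Bacon, P.-L.; Klissarov, M.; and Precup, D. 2018. When waiting is not an option: Learning options with a deliberation cost. In \textit{AAAI}.

Hordijk, A.; Dekker, R.; and Kallenberg, L. 1985. Sensitivity-analysis in discounted Markovian decision problems. \textit{OR Spektrum} 7.

Kakade, S. 2001. A natural policy gradient. In \textit{NIPS}.

Kalai, G. 1992. A subexponential randomized simplex algorithm. In \textit{STOC}.

Khachiyan, L. 1979. A polynomial algorithm in linear programming. \textit{Dokl. Akad. Nauk SSSR} 244.

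Littman, M.; Dean, T.; and Kaelbling, L. 1995. On the complexity of solving Markov decision problems. In \textit{UAI}.

Madani, O.; Thorup, M.; and Zwick, U. 2010. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. \textit{ACM Trans. Algorithms} 6.

Matou\v{s}ek, J.; Sharir, M.; and Welzl, E. 1996. A subexponential bound for linear programming. \textit{Algorithmica} 16.

Megiddo, N. 1979. Combinatorial optimization with rational objective functions. \textit{Math. Oper. Res.} 4.

Morimura, T.; Uchibe, E.; Yoshimoto, J.; and Doya, K. 2008. A new natural policy gradient by stationary distribution metric. In \textit{ECML PKDD}.

M\"uller, J., and Mont\'ufar, G. 2024. Geometry and convergence of natural policy gradient methods. \textit{Information Geometry} 7.

Nanda, P., and Chen, Z. 2026. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671.

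Post, I., and Ye, Y. 2015. The simplex method is strongly polynomial for deterministic Markov decision processes. \textit{Math. Oper. Res.} 40.

Puterman, M. 1994. \textit{Markov Decision Processes}. Wiley.

Schneider, H., and Schneider, M. 1991. Max-balancing weighted directed graphs and matrix scaling. \textit{Math. Oper. Res.} 16.

Smale, S. 1998. Mathematical problems for the next century. \textit{Math. Intelligencer} 20.

Sutton, R.; Precup, D.; and Singh, S. 1999. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. \textit{Artificial Intelligence} 112.

Tardos, \'E. 1986. A strongly polynomial algorithm to solve combinatorial linear programs. \textit{Oper. Res.} 34.

Tiwari, S., and Thomas, P. S. 2019. Natural option critic. In \textit{AAAI}. arXiv:1812.01488.

van den Brand, J.; Lee, Y. T.; Liu, Y. P.; Saranurak, T.; Sidford, A.; Song, Z.; and Wang, D. 2021. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In \textit{STOC}.

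Vavasis, S., and Ye, Y. 1996. A primal-dual interior point method whose running time depends only on the constraint matrix. \textit{Math. Program.} 74.

Wright, S. 1997. \textit{Primal-Dual Interior-Point Methods}. SIAM.

Ye, Y. 2005. A new complexity result on solving the Markov decision problem. \textit{Math. Oper. Res.} 30.

Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \textit{Math. Oper. Res.} 36.

Zhong, H., and Ye, Y. 2026. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.
\par\endgroup

\section*{Appendix}
The proofs appear in the order of the statements.

\subsection*{Proof Of Lemma \ref{lem:path}}
(a) If $x$ has loss at most $g'$, then $(1-g/g')x^*+(g/g')x$ has loss at most $g$ and is at least $(g/g')x$. So $M(g')/g'\le M(g)/g$, which gives both claims.

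(b) Equation \eqref{eq:orth} for $(x(g),z(g))$ and $(x^*,z^*)$ gives
\begin{equation}\label{eq:loss}
x(g)^Tz^*\le mg .
\end{equation}
Hence $x(g)\le M(mg)\le mM(g)$. If $x'$ has loss at most $g$, then \eqref{eq:orth} for $(x(g),z(g))$ and $(x',z^*)$ gives $x'^Tz(g)\le mg+g$. So $x'_i\le2mg/z_i(g)=2m\,x_i(g)$.

(c) By \eqref{eq:loss}, $z^*_i\le mg/x_i(g)=m\,z_i(g)$. For active $i$, part (b) gives $z_i(g)=g/x_i(g)\le2mg/M_i(g)\le4m^2z^*_i$. \qed

\subsection*{Proof Of The Balanced Flows Theorem}
The map $T$ is continuous, monotone and positively homogeneous. It satisfies $T(y)\le y$, and its fixed points are the balanced vectors. We use the following observation twice.
\begin{quote}
$(\star)$ If nonnegative edge flows are conserved at every vertex, then each edge of flow $f$ has a return path of width at least $f/N$.
\end{quote}
For $f=0$ this is strong connectivity. For $f>0$, let $S$ be the set of vertices reachable from the head along edges of flow at least $f/N$. If the tail were outside $S$, then at least $f$ would enter $S$ and less than $f$ would leave it.

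\paragraph{Step 1: a positive balanced vector exists.}
For $k\ge1$, the continuous-time Markov chain with rate $p_e^k$ on each edge $e$ is irreducible. Let $\mu^{(k)}$ be its stationary measure, scaled to have maximum $1$, and put $y^{(k)}_i=(\mu^{(k)}_{s(i)})^{1/k}$. The $k$th powers of the flows of $y^{(k)}$ are conserved, so $(\star)$ gives
\[\width_{y^{(k)}}(e)\ge N^{-1/k}y^{(k)}_{i(e)}p_e .\]
Any limit point $y$ of this sequence is therefore balanced. It has maximum $1$, and $y_i$ depends only on the vertex $s(i)$. If $y$ is positive at a vertex, then every edge out of that vertex has a return path of positive width, so $y$ is positive at the head of that edge. Strong connectivity gives $y>0$.

The iterates $T^k(u)$ decrease to a fixed point $Y$. By monotonicity, $Y$ dominates every balanced vector that is at most $u$. These include a small multiple of $y$, so $Y>0$. For (a) it remains to prove that $T^n(u)=Y$. Write $f_e=Y_{i(e)}p_e$.

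\paragraph{Step 2: ranking the pairs.}
Give rank $0$ to all pairs with $Y_i=u_i$. Let $U$ be the set of pairs that have no rank yet, and suppose that $U\ne\emptyset$. We claim that some edge $e$ with $i(e)\in U$ has no return path all of whose edges $e'$ satisfy
\begin{equation}\label{eq:usable}
f_{e'}>f_e,\qquad\text{or}\qquad f_{e'}=f_e\ \text{ and }\ i(e')\in U .
\end{equation}
Suppose not, and multiply the coordinates of $Y$ in $U$ by $1+\epsilon$. For small $\epsilon>0$ the result is at most $u$. Each edge of a pair in $U$ still has a wide enough return path, by \eqref{eq:usable}. Each other edge keeps its flow, and no path becomes narrower. So the result is balanced, which contradicts the maximality of $Y$.

Choose such an edge $e$. Give its pair $i$ the next rank $1,2,\dots$, and put $e_i=e$. Remove $i$ from $U$, and repeat until $U$ is empty.

Define the \textit{key} of an edge $e$ as $(f_e,\mathrm{rank}(i(e)))$, and order keys lexicographically. When $i$ was ranked, $U$ consisted of the pairs whose rank is at least that of $i$. So for $e=e_i$, condition \eqref{eq:usable} says that the key of $e'$ is at least the key of $e_i$. For $i$ of positive rank, let $S_i$ be the set of vertices reachable from the head of $e_i$ along such edges, including the head itself. By construction,
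\begin{equation}\label{eq:cut}
s(i)\notin S_i,\qquad\text{and every edge $e'$ leaving $S_i$ has } f_{e'}\le f_{e_i}.
\end{equation}

\paragraph{Step 3: chains of dependence are short.}
Write $i\to j$ if $i$ has positive rank and $s(j)\in S_i$. This relation has no cycle. Indeed, suppose that $i_1\to i_2\to\dots\to i_h\to i_1$, and number the cycle so that $e_{i_1}$ has the smallest key among $e_{i_1},\dots,e_{i_h}$. Walk from the head of $e_{i_1}$ to $s(i_2)$ as in the definition of $S_{i_1}$. Cross $e_{i_2}$, walk to $s(i_3)$ as in the definition of $S_{i_2}$, and continue in this way until $s(i_1)$ is reached. Every edge of this walk has key at least that of $e_{i_1}$. So $s(i_1)\in S_{i_1}$, contrary to \eqref{eq:cut}.

Now consider a chain $i_0\to i_1\to\dots\to i_h$. If $s(i_a)=s(i_b)$ for some $a<b$, then $i_{b-1}\to i_a$ would close a cycle. So the vertices $s(i_0),\dots,s(i_h)$ are distinct. There are $n+1$ vertices, and hence $h\le n$.

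\paragraph{Step 4: convergence.}
Let the \textit{depth} of a pair be the length $h$ of the longest chain that starts at it. We show by induction on $k$ that $T^k(u)_i=Y_i$ whenever $i$ has depth at most $k$. A pair of rank $0$ satisfies $Y_i\le T^k(u)_i\le u_i=Y_i$ for all $k$. A pair of positive rank has positive depth, because $S_i$ is nonempty and every vertex has a pair. This settles $k=0$.

Let $i$ have positive rank and depth at most $k+1$. Every pair $j$ with $s(j)\in S_i$ has depth at most $k$, so $T^k(u)_j=Y_j$. Every return path of $e_i$ leaves $S_i$ along an edge of such a pair. By \eqref{eq:cut},
\[\width_{T^k(u)}(e_i)\le f_{e_i}=Y_ip_{e_i}.\]
Thus $T^{k+1}(u)_i\le Y_i$, and the reverse inequality always holds. All depths are at most $n$, so $T^n(u)=Y$. This proves (a).

\paragraph{Step 5: comparison with circulations.}
If $y\le u$ is a circulation, then $(\star)$ gives $T(y)\ge y/N$. By monotonicity and homogeneity, $X=T^n(u)\ge T^n(y)\ge y/N^n$. This proves (b).

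For (c), let $\mu$ be the stationary measure of the continuous-time chain with rates $f_e$, scaled to have maximum $1$. Then $y_i=\mu_{s(i)}X_i$ is a circulation, and $y\le X$. Let $a>b$ be consecutive distinct values of $\mu$, and let $S=\{t:\mu_t\ge a\}$. Let $f$ be the largest $f_e$ among the edges that enter $S$. Since $X$ is balanced, some edge that leaves $S$ has $f_e\ge f$. Conservation of $y$ across the boundary of $S$ gives $af\le Nbf$, so $b\ge a/N$. The measure $\mu$ takes at most $n+1$ values. Hence $\mu\ge N^{-n}$ and $y\ge X/\Lambda$. \qed

\subsection*{Proof Of Lemma \ref{lem:predict}}
For $j\in J$ we have $x_j(g)=g/z_j(g)\le\kappa^6g/\sigma_j$. With \eqref{eq:occ}, this shows that the circulation $\kappa^{-6}(1,x(g))$ is at most $u(g)$. Theorem \ref{thm:balanced}(b) gives $x_i(g)\le\kappa^6\Lambda X_i(g)$ for all $i$.

For the other direction, take the circulation $y$ of Theorem \ref{thm:balanced}(c). Since $y_0\le1$, the vector with entries $x'_i=y_i+(1-y_0)x^*_i$ is an occupancy. Let $\Delta$ be its loss. Every active pair $i$ is in $J$, so
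\[z^*_ix'_i=z^*_iy_i\le z^*_ig/\sigma_i\le\kappa^2g .\]
Suppose that $\Delta>2m\kappa^2g$. Then $x''=(1-g/\Delta)x^*+(g/\Delta)x'$ is an occupancy with loss exactly $g$. An active pair contributes $z^*_ix''_i\le\kappa^2g^2/\Delta<g/(2m)$ to this loss. An inactive pair contributes at most $z^*_iM_i(g)<g/(2m)$. The total is less than $g/2$, which is a contradiction.

So $\Delta\le2m\kappa^2g$. By Lemma \ref{lem:path}(a) and (b),
\[X_i(g)/\Lambda\le y_i\le x'_i\le M_i(2m\kappa^2g)\le4m^2\kappa^2x_i(g)\le\kappa^4x_i(g).\]
Both factors, $\kappa^6\Lambda$ and $\kappa^4\Lambda$, are at most $R$. \qed

\subsection*{Proof Of Lemma \ref{lem:test}}
For $w\in[0,2\rho]^m$, put $w'=q+Aw$ and $\tilde w=\tilde q+\tilde Aw$. The choice of $\eta$ gives
\begin{equation}\label{eq:err}
|w'_i-\tilde w_i|\le\eta(1+2m\rho)\le\frac1{4\rho},\qquad |q^Tw-\tilde q^Tw|\le2m\rho\eta\le1 .
\end{equation}

(a) Let $(w,w')$ be the rescaling of $(x(g),z(g))$. Then $w_iw'_i=1$ and $q^Tw=m$. By accuracy, all coordinates lie in $[1/\rho,\rho]$. By \eqref{eq:err}, $\frac34w'_i\le\tilde w_i\le\frac54w'_i$ and $\tilde q^Tw\le m+1$. Also $2^kw_i+2^{-k}\tilde w_i\ge2\sqrt{w_i\tilde w_i}\ge\sqrt3>\frac32$. So $(w,\tilde w)$ is feasible.

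(b) Let $(w,\tilde w)$ be a solution. The number $\sqrt{\tilde w_i/w_i}$ lies in $[1/(2\rho),2\rho]$, so it is within a factor $\sqrt2$ of $2^k$ for an allowed $k$. For this $k$,
\[\tfrac32\le2^kw_i+2^{-k}\tilde w_i\le\big(\sqrt2+1/\sqrt2\big)\sqrt{w_i\tilde w_i},\]
and hence $w_i\tilde w_i\ge\frac12$. By \eqref{eq:err}, $w'$ is positive and within a factor $2$ of $\tilde w$. Undoing the rescaling of $(w,w')$ therefore gives an occupancy $x$ and a slack $z$ with
\[x_iz_i\ge g/4\quad\text{for all }i,\qquad x^Tz=g\,q^Tw\le(m+2)g\le2mg .\]
By \eqref{eq:orth}, $x^Tz(g)+x(g)^Tz\le3mg$. It follows that
\[z_i\le\frac{3mg}{x_i(g)}=3m\,z_i(g),\qquad z_i(g)\le\frac{3mg}{x_i}\le12m\,z_i .\]
The number $g\tilde z_i/X_i$ is within a factor $2$ of $z_i$, so it is within a factor $24m\le\kappa$ of $z_i(g)$. Equivalently, $X_i/x_i(g)=X_iz_i(g)/g$ is within a factor $\kappa$ of $\tilde z_i\in[1/(2\rho),2\rho]$. So $X$ is $2\kappa\rho$-accurate. \qed

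\subsection*{Proof Of Lemma \ref{lem:jump}}
Suppose that $X$ is $R'$-accurate at level $g$ and that $|A_{ij}|\le2^n$. Evaluating $q=w'-Aw$ at the rescaling of $(x(g),z(g))$ gives
\begin{equation}\label{eq:q}
|q_i|\le R'+m2^nR'<Q .
\end{equation}
Together with Lemma \ref{lem:test}, this gives two facts. If $X(g)$ is $R$-accurate, then $g$ passes. If $g$ passes, then $X(g)$ is $R'$-accurate.

\paragraph{The comparisons in \textsc{Round}.}
The coordinates of $u(g)$ have the form $a$ or $ag$, where $a$ does not depend on $g$. The map $T$ only takes minima and maxima, and multiplies or divides by edge weights. So once the outcomes of the earlier comparisons are fixed, all numbers in step 1 have this form. In step 2 we eliminate on the unscaled matrix $B$. To choose a pivot we compare the numbers $X_i|b_i|$, where $b$ is the current column, and these have the same form. In step 3, by \eqref{eq:data}, we compare numbers of the form $a$, $ag$ or $a/g$ with constants.

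Each comparison is thus between two monomials in $g$ whose exponents differ by at most one. Either its outcome is the same for all $g>0$, or the outcome changes at a single \textit{critical level}, which one division finds. There are $O(n(mn+n^3)+mn\cdot n\log m)=O(mn^3\log m)$ comparisons.

\paragraph{The search.}
$\textsc{Jump}$ starts with $g_-=0$ and $g_+=g_0$. It maintains that $g_-<g_+$, that $g_+$ passes, and that $g_-$ is zero or fails. It runs $\textsc{Round}$ for a symbolic $g\in(g_-,g_+)$. When a comparison has its critical level inside this interval, it tests that level with a separate, numerical run. The level replaces $g_+$ if it passes, and replaces $g_-$ if it fails. The comparison then has one outcome on the whole open interval, and the symbolic run continues. This argument does not require the passing levels to form an interval.

When the symbolic run ends, its basis $\cB$ and its output are the same for all $g\in(g_-,g_+)$. On this interval $X_i(g)=a_ig^{k_i}$, with $a_i>0$ and $k_i\in\{0,1\}$. Let $(A(g),q(g))$ be the data of $X(g)$, $g$ and this fixed basis. They are continuous for $g>0$.

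Since $g_+$ passes, $X(g_+)$ is $R'$-accurate. By continuity $|A_{ij}(g_+)|\le2^n$, so \eqref{eq:q} holds at $g_+$ and hence near $g_+$. The symbolic run therefore did not overflow. By continuity again, its output $(\tilde A,\tilde q)$ is within $\eta$ of $(A(g),q(g))$ for every positive $g$ in the \textit{closed} interval $[g_-,g_+]$. Lemma \ref{lem:test}(a), applied at $g_+$, shows that $\mathrm{LP}(R')$ is feasible for this output. $\textsc{Jump}$ finds a solution. Lemma \ref{lem:test}(b) applies to this one solution at every positive $g\in[g_-,g_+]$.

\paragraph{The result.}
If $g_->0$, then $\textsc{Jump}$ returns $g_-$ and the estimate $\sigma'_i=g_-\tilde z_i/X_i(g_-)$. Since $g_-$ fails, $X(g_-)$ is not $R$-accurate. This is case (ii).

If $g_-=0$, then $x_i(g)$ is within a factor $2\kappa R'$ of $a_ig^{k_i}$ for all $g\in(0,g_+]$. Let $g\to0$. If $k_i=1$, then $x_i(g)\to0$. So by \eqref{eq:occ}, every state has a pair with $k_i=0$. If $k_i=0$, then $x_i(g)$ stays bounded away from zero, and \eqref{eq:loss} forces $z^*_i=0$. $\textsc{Jump}$ returns a policy that chooses a pair with $k_i=0$ in each state. This policy is optimal, which is case (i). \qed

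\subsection*{Proof Of The Strongly Polynomial Policy Optimization Theorem}
By Lemma \ref{lem:path}(c), every estimate $\sigma$, at any level, satisfies
\begin{equation}\label{eq:est}
\sigma\ge z^*/\kappa^2 .
\end{equation}

\paragraph{The invariant.}
We claim that before each jump, $I(g_0)\subseteq J$, and either $J=\emptyset$ or $\sigma$ is an estimate at level $g_0$. By \eqref{eq:est} and Lemma \ref{lem:predict}, this implies that $X(g_0)$ is $R$-accurate, so Lemma \ref{lem:jump} applies.

We have $\|v^*\|_\infty\le\|r\|_\infty/\ell$, and so $z^*_i\le3\|r\|_\infty/\ell$. At the initial level, \eqref{eq:occ} gives
\[z^*_iM_i(g_0)\le3n\|r\|_\infty/\ell^2<g_0/(2m).\]
Thus $I(g_0)=\emptyset$, and the invariant holds at the start. A reset establishes it directly. A clearing step never removes a pair $i\in I(g_0)$, because Lemma \ref{lem:path}(c) and \eqref{eq:est} give
\[\sigma_i\le\kappa z_i(g_0)\le4m^2\kappa z^*_i\le\kappa^3z^*_i\le\kappa^5\sigma'_i .\]

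\paragraph{The number of jumps.}
Consider a jump that leads to a reset. Then $F=\emptyset$, so $\sigma_j\le\kappa^5\sigma'_j\le\kappa^6z_j(g)$ for all $j\in J$. Also $\sigma_j\ge z^*_j/\kappa^2$ for these $j$. But $X(g)$ is not $R$-accurate, so Lemma \ref{lem:predict} shows that $I(g)\not\subseteq J$. On the other hand $I(g_0)\subseteq J$, and $I(g_0)\subseteq I(g)$ because $g<g_0$. Hence $I(g)$ strictly contains $I(g_0)$.

There are therefore at most $m$ resets. Each clearing step shrinks $J$, so at most $m$ of them occur in a row. The algorithm stops within $(m+1)^2$ jumps, and its output is optimal by Lemma \ref{lem:jump}. That lemma also gives the number of linear systems. Every test takes $\mathrm{poly}(m)$ operations, so the whole algorithm does too.

\paragraph{The size of the numbers.}
Call each of the following an \textit{atom}:
\begin{itemize}
\item an edge weight, the number $n/\ell$, or the initial level;
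\item a minor of the matrix $\left(\begin{smallmatrix}B&r\\ \one^T&0\end{smallmatrix}\right)$;
\item one of the $\mathrm{poly}(m)$-bit rationals that occur as constants, as points of the rounding grid, or as coordinates of solutions of $\mathrm{LP}(\rho)$;
\item the negative or the reciprocal of one of these.
\end{itemize}
On rational input, atoms have polynomial bit length, and minors can be computed in strongly polynomial time (Edmonds 1967). The entries of $C$, $d$ and $c$, and those met during elimination on $B$, are signed ratios of two minors.

Each round of $T$ multiplies a coordinate of the previous vector by at most two atoms. So $X_i(g)$ has the form $a$ or $ag/\sigma_j$, where $a$ is a product of $O(n)$ atoms. A comparison has a critical level only if its two exponents differ, and by \eqref{eq:data} it then involves at most one guess $\sigma_j$. So each critical level is a product of $O(n)$ atoms and at most one $\sigma_j$. A coordinate of the new estimate equals $g_-\tilde z_i/a$ or $\sigma_j\tilde z_i/a$, and hence has the same form.

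It follows that after $h$ jumps, every level and every guess is a product of $O(hn)$ atoms. We store them as such products. Every number that the algorithm compares is then a product of $\mathrm{poly}(m)$ atoms, and has polynomial bit length. \qed

\subsection*{Proof Of Corollary \ref{cor:blackwell}}
We treat the discount as a symbol, as Hordijk, Dekker, and Kallenberg (1985) do for the simplex method. Run Algorithm \ref{alg:main} on rational functions of $\gamma$, and decide each comparison by its outcome as $\gamma\uparrow1$.

Each atom is a rational function of degree $O(n)$. The coefficients of a minor are found by evaluating it at $n+2$ integers and interpolating. A product of $\mathrm{poly}(m)$ atoms is a quotient of polynomials of degree $\mathrm{poly}(m)$, whose coefficients have polynomial bit length on rational input. The sign of a nonzero polynomial as $\gamma\uparrow1$ is the sign of its lowest nonzero coefficient in powers of $1-\gamma$. So each comparison takes strongly polynomial time.

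Any finite part of the symbolic run agrees with the numerical run for all $\gamma<1$ close enough to $1$. The symbolic run therefore stops within the bound of Theorem \ref{thm:main}, and its output is optimal for all such $\gamma$. \qed

\subsection*{Proof Of Corollary \ref{cor:options}}
Form an MDP whose state $(s,o)$ means that the agent arrives in $s$ with option $o$ active. The agent may continue $o$ and take an action that $o$ permits. Or it may pay the deliberation cost, choose an option $o'$ that can be initiated in $s$, and take an action that $o'$ permits. This MDP has polynomial size, and every choice of intra-option policies, terminations and policy over options induces a policy in it.

Compute its optimal values $U^*$ by Theorem \ref{thm:main} and one policy evaluation. Let $q_U(s,o,a)$ be the expected reward of $a$ in $s$ plus $\gamma$ times the expectation of $U^*(s',o)$ over the next state $s'$. Let option $o$ take a permitted action that maximizes $q_U(s,o,\cdot)$, and call the maximum $q_{\mathcal O}(s,o)$. Let the policy over options maximize $q_{\mathcal O}(s,\cdot)$ over the options that can be initiated in $s$. Let $o$ terminate in $s$ exactly when this maximum, less the deliberation cost, exceeds $q_{\mathcal O}(s,o)$. The induced policy is greedy for $U^*$, so it is optimal. \qed

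\subsection*{Proof Of The Exponentially Many Plateaus Theorem}
Put $\epsilon=K^{-2^k}$ and $c_j=2^{k-j-1}$. The states are $o$ and $a_j,b_j$ for $0\le j\le k$. Every state has an action that stops the process. The other actions are as follows.
\begin{itemize}
\item In $o$, the pair $i$ moves to $b_k$.
\item In $b_{j+1}$, one action moves to $a_j$ and another moves to $b_j$.
\item In $a_{j+1}$, one action moves to each of $a_j$ and $b_j$ with probability $K^{-c_j}/2$, and to $o$ otherwise.
\item In $b_0$, one action stops with probability $\epsilon$ and moves to $o$ otherwise.
\item In $a_0$, one action costs $\epsilon$, that is, has reward $-\epsilon$, and moves to $o$.
\end{itemize}
All other rewards are zero, and all transitions are multiplied by a discount $\gamma<1$ chosen below. Then $v^*=0$, and the loss of an occupancy is its total cost.

An \textit{excursion} begins with pair $i$ and lasts until the process stops or returns to $o$. For a given policy, let $D$ be the probability that an excursion stops, including through the discount, and let $E$ be its expected cost. Let $V(g)$ be the minimum of $D+E/g$ over policies. We claim that
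\begin{equation}\label{eq:MV}
1/V(g)\le M_i(g)\le(n+1)/V(g).
\end{equation}
An occupancy $x$ of loss at most $g$ makes $x_i$ excursions in expectation, and its total stopped mass is $n$. So $x_iD\le n$ and $x_iE\le g$, which gives the upper bound. For the lower bound, take $\xi=1/V(g)$ times the visit counts of one excursion of a minimizing policy. Then $\xi D\le1$ and $\xi E\le g$. Add mass $1-\xi D$ to the stopping action of $o$, and mass $1$ to the stopping action of every other state. The result is an occupancy with $x_i=\xi$ and loss at most $g$.

Now let $g=K^{-\lambda}$ with $|\lambda|\le2^k$, and first take $\gamma=1$. Backward induction gives $V(g)=W(b_k)$, where
\begin{gather*}
W(a_0)=\epsilon K^\lambda,\qquad W(b_0)=\epsilon,\\
W(a_{j+1})=K^{-c_j}\,\frac{W(a_j)+W(b_j)}2,\qquad W(b_{j+1})=\min\{W(a_j),W(b_j)\}.
\end{gather*}
The stopping actions have value $1$ and do not improve on these values, which are at most $1$. Define
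\[\alpha_0=\lambda,\qquad\beta_0=0,\qquad\alpha_{j+1}=\max\{\alpha_j,\beta_j\}-c_j,\qquad\beta_{j+1}=\min\{\alpha_j,\beta_j\}.\]
By induction, $W(a_j)$ and $W(b_j)$ are within a factor $2^j$ of $\epsilon K^{\alpha_j}$ and $\epsilon K^{\beta_j}$. An excursion has at most $k+2$ steps. So we can fix $\gamma<1$ such that $V(g)$ is within a factor $2$ of $W(b_k)$ for all $|\lambda|\le2^k$. By \eqref{eq:MV} and Lemma \ref{lem:path}(b), $x_i(g)$ is within a factor $2^{O(k)}$ of $K^{2^k-\beta_k(\lambda)}$.

Finally, $\alpha_j+\beta_j$ equals $\lambda$ minus a constant. The difference $\delta_j=\alpha_j-\beta_j$ satisfies $\delta_0=\lambda$ and $\delta_{j+1}=|\delta_j|-2^{k-j-1}$. By induction, $\delta_j$ has $2^j$ linear pieces with alternating slopes $\pm1$, each of which maps onto $[-2^{k-j},2^{k-j}]$. Therefore $\beta=\beta_k=(\alpha_k+\beta_k-\delta_k)/2$ has $2^k$ pieces of length $2$, with slopes that alternate between $0$ and $1$. \qed

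\end{document}
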